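# The Price of Skipping Distillation: A Nearly Linear Worst-Case Step Bound for Polynomial-Size Denoising Policies from Correlation-Intractable Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative policies can imitate multi-modal behavior, but they evaluate a network many times per action. We ask whether a better noise process, extra prediction heads and an adaptive solver can remove this cost without distillation. Assuming correlation-intractable hash functions, we show that in the worst case they cannot.

We construct one polynomial-time expert with $d$-bit actions. Take any state-independent noise process whose denoiser has polynomial-size circuits at every inverse-polynomial accuracy. At each such accuracy, there is a polynomial-size denoiser from which no solver obtains a nearly valid action in $d/\log^3 d$ rounds, except with probability $2/d$. The solver sees the state only through the network, but may make polynomially many evaluations per round. The bound extends to auxiliary least-squares heads, and to heads of a prescribed polynomial length with any bounded loss.

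For entropy $H$ between $\log^2 d$ and $d^{\gamma}$, where $\gamma<1$, we obtain a lower bound of $H/(\log d\log\log d)$ rounds. We complement it with a distillation-free policy that uses $1+H/\log d+o(1)$ expected evaluations for any expert whose actions can be completed efficiently from a prefix.

## 1 Introduction

Imitation learning fits a policy to expert demonstrations. When many actions are reasonable in one state, it is common to corrupt the demonstrated action with noise and train a network to undo the corruption [2, 3]. Execution then takes a sequence of network evaluations. Reflow and consistency methods shorten that sequence by training on the network's own outputs [3, 4].

AdaFlow [1] aims for three properties together: diverse behavior, fast generation, and no distillation or reflow. It adds a supervised variance head to a rectified flow and lets that head choose the step size. Deterministic states then cost one evaluation. This raises a broader question. If we may redesign the noise, the heads and the solver, can states with many possible actions also be made cheap?

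Existing lower bounds do not answer this, because each concerns a particular noise process. A target that is hard for one process can be easy for another. The main obstacle to a general bound is noise that acts like a hash. A random hash value is easy to generate and can single out one expert action [12], so an ideal denoiser could return that action immediately. Ruling out such shortcuts requires using the fact that the denoiser is a network of limited size.

We do this for ordinary Boolean circuits that receive the entire state as input. Our contributions are:

- **A lower bound for every tractable noise process.** Under a cryptographic hashing assumption, one efficient expert defeats every state-independent noise process with polynomial-size denoisers. Inverse-polynomial excess risk cannot guarantee success within $d/\log^3 d$ rounds, although the expert has a polynomial-size one-step generator (Theorem 1).
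- **A structural property of efficient denoisers.** For this expert and under the same hypotheses, later bits of an action almost never help identify a prefix that the noisy input has left highly uncertain (Proposition 2). This is what forces generation to be sequential.
- **The worst-case cost of diversity.** An entropy-adaptive policy needs about $1+H/\log d$ evaluations for efficient experts of entropy $H$ (Theorem 2). Our conditional lower bound matches this within a factor $O(\log\log d)$ when $\log^2d\le H\le d^\gamma$.

## 2 Related Work

**Diffusion/Flow Sampling and Adaptive Inference.** Given accurate Gaussian scores, Chen et al. [5] sample with $\tilde O(\sqrt d)$ evaluations by adapting the step size to the posterior covariance; see also [6]. These results take the denoiser as given and do not bound its size. Table 1 lists the closest lower bounds. We borrow from Kou and Wang [8] the use of gates that expose one part of an instance per round, which builds on [10, 11]. Their gates are likelihood tests for Gaussian noise. Ours must work for an arbitrary noise process, so we build them from the denoiser itself.

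| | Noise | Lower bound | Hardness assumption |
|---|---|---|---|
| Xun and Price [7] | Gaussian | $\tilde\Omega(\sqrt d)$ evaluations | None |
| Kou and Wang [8] | Gaussian | $\tilde\Omega(d^{1/3})$ rounds; $\Omega(d)$ with exponential anisotropy | None |
| Chen and Wang [9] | Masking | $\tilde\Omega(d)$ evaluations | None |
| Theorem 1 | Every tractable process, with extra heads | $d/\log^3d$ rounds | Assumption 1 |

*Table 1: Lower bounds for sampling from approximate denoisers.*

**Obstacles to Few-Step Generation.** The tension between speed, quality and diversity was highlighted in [13]. Limitations are known for particular designs, including factorized one-step decoders [14] and closed-form couplings [15]. There is also evidence that denoising can be hard when sampling is easy [16, 17]. We show that on one easy target, every state-independent noise process is either hard to denoise or slow to sample from.

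**Correlation Intractability.** This property was introduced by Canetti, Goldreich and Halevi [18] and is used to instantiate the Fiat–Shamir transform. Constructions for all sparse relations are known under strong obfuscation or encryption assumptions [19, 20]. That version is not known to follow from one-way functions.

## 3 The Limits of Distillation-Free Imitation Learning

All objects are indexed by the action length $d$, and statements hold for all sufficiently large $d$. An *inverse polynomial* is a quantity in $(0,1/2]$ that is at least $d^{-C}$ for some constant $C$. A quantity is *negligible* if it is eventually below every inverse polynomial. We write $\log$ for $\log_2$, $a_{\le j}$ for the first $j$ bits of $a$, and $v\preceq a$ when $v$ is a prefix of $a$.

### 3.1 Denoising-Based Generative Policy

**Expert.** An expert consists of a distribution of states $s$ and action laws $\pi_E(\cdot\mid s)$ on $\{0,1\}^d$. Its entropy is the Shannon entropy of $A\sim\pi_E(\cdot\mid s)$, averaged over $s$. The expert is *efficient* if states can be sampled in polynomial time, and a polynomial-time algorithm samples $A$ given $s$ and any prefix of positive probability, up to total variation error $2^{-d}$.

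**Noise.** A noise process is any Markov kernel $Q(y\mid a)$ from actions to bit strings of polynomial length. It may be designed for the expert and need not be efficiently computable, but it does not see the current state. Let $Y\sim Q(\cdot\mid A)$. The process is *tractable* if, for every inverse polynomial $\epsilon$, some polynomial-size circuit $f$ satisfies

$$\mathbb E\,\big\|f(s,Y)-\mathbb E[A\mid s,Y]\big\|_2^2\le\epsilon. \tag{1}$$

**Heads.** A network is a function $f(s,y)$. We allow two kinds of objective.

- *Least squares.* For polynomially many features $\psi(a,y)\in[0,1]$, the network predicts their conditional means given $(s,Y)$. The excess risk $\mathcal E(f)$ is its expected squared distance from the vector of these means.
- *General loss.* The network outputs $u\in\{0,1\}^B$ and pays an arbitrary loss $\ell(u,a,y)\in[0,1]$. The excess risk $\mathcal E(f)$ is its expected loss minus the minimum over all functions of $(s,y)$.

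For rectified flow, $y=(t,x_t)$ at finite precision. With $m=\mathbb E[A\mid s,y]$, the velocity is $(m-x_t)/(1-t)$ and AdaFlow's variance is $\sum_l m_l(1-m_l)/(1-t)^2$. The framework also contains other interpolants, masking, and covariance or mixture heads.

**Solver.** A solver is a randomized algorithm with unlimited computation. In each round it chooses polynomially many inputs $y$ and receives the values $f(s,y)$. It has no other access to $s$. It *succeeds* if its output is within Hamming distance $d/100$ of the support of $\pi_E(\cdot\mid s)$.

The *density* of a relation $\Gamma\subseteq\{0,1\}^d\times\{0,1\}^d$ is $\max_v2^{-d}|\{z:(v,z)\in\Gamma\}|$.

**Assumption 1 (correlation intractability).** There are functions $h_\kappa:\{0,1\}^d\to\{0,1\}^d$, with polynomial-time key generation and evaluation, such that the following holds. For every sequence of relations $\Gamma$ of negligible density and every polynomial-size circuit family $C$,

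$$\Pr_\kappa\big[(C(\kappa),h_\kappa(C(\kappa)))\in\Gamma\big]\quad\text{is negligible.}$$

The key may have any polynomial length.

**Theorem 1.** *Suppose Assumption 1 holds, and fix a polynomial $B\ge d$. There are an efficient expert and an integer $R\ge d/\log^3d$ with the following property.*

*For every tractable noise process, every objective of either kind, and every inverse polynomial $\eta$, there is a polynomial-size circuit $\phi$ such that, for every network $f$, the network $\tilde f(s,y)=f(\phi(s,y),y)$ satisfies:*

1. $\mathcal E(\tilde f)\le 2(d+1)^4\,\mathcal E(f)+\eta$.
2. *Every solver that uses $\tilde f$ for at most $R$ rounds succeeds with probability at most $2/d$.*

*Moreover, fix $\gamma\in(0,1)$ and a polynomial-time computable $H$ with $\log^2d\le H\le d^\gamma$. The same conclusion holds for an efficient expert of entropy at most $H$, with $R\ge H/(\log d\log\log d)$.*

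Thus no inverse-polynomial bound on the excess risk can guarantee success in $R$ rounds. If polynomial-size circuits fit the objective to every inverse-polynomial accuracy, the failing network can be taken to have polynomial size too. This is automatic for the denoising objective.

Adaptive stopping does not help. A solver that succeeds with $\tilde f$ with probability at least $1/2$ uses at least $R/3$ rounds in expectation.

### 3.2 The Expert

Choose integers $K,\Delta,c,n$ such that

$$K\Delta n\le d,\qquad 1\le c\le\Delta/2,\qquad 2^{-n}\ \text{and}\ \tbinom{\Delta}{c}^{-1}\ \text{are negligible.} \tag{2}$$

Divide the first $K\Delta n$ bit positions into $K$ consecutive *windows*, each made of $\Delta$ *blocks* of $n$ bits. Window $k$ ends at $w_k=k\Delta n$. Set $R=\lfloor K/2\rfloor$, and let $D$ be the smallest even integer with $D\ge B+4$.

**Ordinary states.** An ordinary state has the following independent components.

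- A pattern $b$, which selects $c$ uniformly random *free* blocks in each window. All other blocks and bit positions are *forced*.
- Hash keys $\kappa_0,\dots,\kappa_{d-1}$.
- Uniformly random polynomials $P_0,\dots,P_{d-1}$ of degree less than $D$ over $\mathbb F_{2^d}$.

For $v\in\{0,1\}^e$, padded with zeros to length $d$, put $F_e(v)=h_{\kappa_e}(v)\oplus P_e(v)$. For any fixed key, these values are uniform and $D$-wise independent.

The expert generates its action from left to right. Free bits are fair coins, and a forced bit $l$ is

$$a_l=\bigoplus_{e<l}F_e(a_{\le e})_l. \tag{3}$$

Let $\mu_{s,i}$ be the law obtained by enforcing (3) only up to position $i$ and drawing all later bits uniformly:

$$\mu_{s,i}(a)=2^{-d}\prod_{\text{forced } l\le i}2\cdot\mathbf 1\{a\text{ satisfies (3) at }l\}. \tag{4}$$

Then $\pi_E(\cdot\mid s)=\mu_{s,d}$. The law $\mu_{s,i}$ depends only on the *truncated state* $s^i=(b,(\kappa_e,P_e)_{e<i})$.

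**Probe states.** With probability $1/d$, the environment presents a probe state instead. It draws an ordinary state $s$, a uniform triple $(i,j,r)\in\{0,\dots,d\}^3$, and a uniform affine map $g:\mathbb F_2^j\to\mathbb F_2^r$. The probe state is $(s^i,i,j,r,g)$, and its action law is proportional to

$$\mu_{s,i}(a)\big(1+\mathbf 1\{g(a_{\le j})=0\}\big). \tag{5}$$

We identify $s^i$ with the probe having $j=r=0$, whose action law is $\mu_{s,i}$.

The expert is efficient. Ordinary prefixes are completed using (3), and probe prefixes by at most $d$ trials of rejection sampling, each accepted with probability at least $1/2$. Its entropy is at most $Kcn+1$.

### 3.3 The Sequential Nature of Tractable Denoising

Fix a tractable noise process. Let $\Pr_i$ be the law under which $s$ is a random ordinary state, $A\sim\mu_{s,i}$ and $Y\sim Q(\cdot\mid A)$. In the analysis of this expert, $\Pr$ means $\Pr_d$. Let $\rho_i$ be the posterior of $A$ given $(s,Y)$ under $\Pr_i$. For a prefix $v$, write $\rho_i(v)$ for the posterior probability that $v\preceq A$.

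First, a denoiser can be used to find every likely prefix. The proof combines isolation by hashing [12] with the extrapolation used in classifier-free guidance [21].

**Proposition 1.** *For all inverse polynomials $\theta,\eta$, there are circuits $L_{i,j}(s^i,y)$, for $0\le i,j\le d$, that output lists of $j$-bit strings. Their sizes share one polynomial bound. For each $i,j$, with probability at least $1-\eta$, the list $L_{i,j}(s^i,Y)$ contains every $v\in\{0,1\}^j$ with $\rho_i(v)\ge\theta$.*

Next we track how later constraints change the weight of a prefix. For $e\le i$ and $v\in\{0,1\}^e$, define

$$U_{e,i}(v)=\frac{\sum_{a\succeq v}\mu_{s,i}(a)\,Q(Y\mid a)}{\sum_a\mu_{s,e}(a)\,Q(Y\mid a)},\qquad Z_{e,i}=\sum_vU_{e,i}(v).$$

The denominator is positive almost surely under $\Pr_j$ for every $j\ge e$. We have $U_{e,e}(v)=\rho_e(v)$ and $\rho_i(v)=U_{e,i}(v)/Z_{e,i}$.

**Proposition 2.** *Under Assumption 1, for all inverse polynomials $\theta,\eta$ there is an inverse polynomial $\theta'$ such that*

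$$\Pr\big[\exists\,e\le i:\ \rho_e(A_{\le e})<\theta'\ \text{and}\ U_{e,i}(A_{\le e})\ge\theta\big]\le\eta.$$

This is the only place where the hashing assumption is used. If a very unlikely prefix later became likely, Proposition 1 would find it. At the first position where this happens, the noisy input can be replaced by one independent of $\kappa_e$, at a polynomial cost in success probability. The denoiser would then break the hash.

### 3.4 The Gated Policy

Each window $k\le R$ has a gate. For each forced block of that window, with positions $e+1,\dots,e+n$, compute $L_{e,e+n}(s^e,y)$. The gate is *open* if, for some such block, a listed string satisfies (3) at all $n$ of its positions. Gate $k$ depends only on $(s^{w_k},y)$.

> **Algorithm 1: The state editor $\phi(s,y)$**
>
> 1. If $s$ is a probe state, return it unchanged.
> 2. Find the first closed gate $k\le R$ and set $\tau=w_k$. If there is none, set $\tau=d$.
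> 3. Return the truncated state $s^\tau$.

**Proposition 3.** *Under Assumption 1, for all inverse polynomials $\theta,\eta$, polynomial-size lists can be chosen so that for every $k\le R$:*

(a) $\Pr[\rho_{w_k}(A_{\le w_k})\ge\theta\text{ and gate }k\text{ is closed}]\le\eta$.

(b) *Given $s^{w_{k-1}}$, any fixed input $y$ opens gate $k$ with negligible probability, uniformly in $y$ and $s^{w_{k-1}}$.*

**Global Error Analysis.** A closed gate indicates that the true prefix has little weight. The omitted constraints then average out over many prefixes. For a family $\Psi$ of functions $\psi(a,y)\in[0,1]$, write

$$\|\rho-\rho'\|_\Psi=\max_{\psi\in\Psi}\Big|\sum_a(\rho(a)-\rho'(a))\,\psi(a,Y)\Big|.$$

**Proposition 4.** *Let $|\Psi|\le2^B$, $e<d$ and $0<\theta\le1/D$. For every event $G$ determined by $(s^e,Y)$,*

$$\mathbb E\big[\mathbf 1_G\,\|\rho_d-\rho_e\|_\Psi\big]\le8\sqrt{D\theta}+4\Pr\big[G,\ U_{e,d}(A_{\le e})>\theta\big].$$

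Propositions 2, 3(a) and 4 show that editing the state barely changes what the heads should predict on training inputs. Proposition 3(b) shows that a solver uncovers at most one new window per round. Appendices A.1–A.6 prove these propositions and Theorem 1.

### 3.5 An Entropy-Adaptive Policy

The entropy bound is nearly attained by a simple supervised scheme. The noise reveals a prefix $Y=A_{\le J}$, with $J$ uniform on $\{0,\dots,d-1\}$. The head outputs $d^{10}$ candidate actions, whose first $J$ bits are overwritten by $Y$. Let $u(v)$ be the fraction of candidates with prefix $v$. The loss is

$$\ell=\frac1{2d}\sum_{1\le|v|\le d}\big(u(v)-\mathbf 1\{v\preceq A\}\big)^2\in[0,1].$$

This is a general loss with $B=d^{11}$. The solver follows the idea of Tunstall parsing [22].

> **Algorithm 2: Entropy-adaptive execution**
>
> Start from the empty prefix $y$. While $|y|<d$:
>
> 1. Evaluate $f(s,y)$ and choose one candidate uniformly.
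> 2. Extend $y$ along it, stopping at the first prefix $v$ with $u(v)<1/(2d)$ or $|v|=d$.
>
> Execute $y$.

**Theorem 2.** *For every efficient expert of entropy $H$, this noise process is tractable, and some polynomial-size network has excess risk at most $d^{-10}$. With any network of excess risk at most $d^{-10}$, Algorithm 2 has total variation error at most $8/d^2$, averaged over states. Its expected number of evaluations is at most*

$$1+\frac H{\log d}+\frac{12}d.$$

The proof is in Appendix A.7 and needs no hardness assumption.

**Discussion of Distillation.** Let $z$ be the random choices of Algorithm 2. With a polynomial-size network, the output is a polynomial-size function of $(s,z)$. A student that regresses on this output with mean squared error $\epsilon$ reproduces it after rounding, except with probability $4\epsilon$. Distillation therefore reaches one evaluation on the same expert. It escapes Theorem 1 because its pairing of noise with actions depends on the state.

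**Scope.** Theorem 1 is a conditional, worst-case statement about what training risk can guarantee. It does not say that gradient descent finds the failing network. It does not assert that isotropic Gaussian noise is tractable for this expert, so it is consistent with [5, 6]. For general losses, the head length $B$ is fixed before the expert. State-dependent noise and losses that compare two evaluations of the network are outside the model.

## 4 Conclusion

AdaFlow showed that a supervised policy can act in one step at deterministic states. We have determined how far this kind of adaptivity extends in the worst case. For efficient experts and tractable state-independent noise, each evaluation can resolve about $\log d$ bits of entropy. Under correlation intractability and for $\log^2 d\le H\le d^\gamma$, no choice of noise, heads or solver in our model improves this guarantee by more than a factor $O(\log\log d)$. Whether a weaker hardness assumption suffices remains open.

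## A Appendix

### A.1 Basic Identities

Fix $e<i$, an action $a$, and all components of the state except $(\kappa_e,P_e)$. Each factor of (4) with $l>e$ involves a different coordinate of $F_e(a_{\le e})$, and no other value of $F_e$. Averaging over a uniform value of $F_e(a_{\le e})$ therefore turns $\mu_{s,i}(a)$ into $\mu_{s,e}(a)$. This gives the first two facts below. The other two follow from the definitions.

**(F1)** The triple $(s^e,A,Y)$ has the same law under all $\Pr_i$ with $i\ge e$. Taking $e=0$ shows that $(A,Y)$ is independent of $b$.

**(F2)** Let $e<i$. Fix $Y$ and all components of the state except $(\kappa_e,P_e)$. Then $U_{e,i}(v)$ is a function of the single value $F_e(v)$, and has mean $\rho_e(v)$ when that value is uniform. Under $\Pr_e$, the pair $(\kappa_e,P_e)$ is independent of everything that was fixed.

**(F3)** For $e\le i$ and every function $\varphi\ge0$,

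$$\mathbb E_i\,\varphi(s,Y,A_{\le e})=\mathbb E_e\sum_vU_{e,i}(v)\,\varphi(s,Y,v).$$

In particular, $Z_{e,i}$ is the density of $(s,Y)$ under $\Pr_i$ relative to $\Pr_e$.

**(F4)** $U_{e,i+1}(v)\le2\,U_{e,i}(v)$.

Both $\rho_i$ and $U_{e,i}$ depend only on $(s^i,Y)$. By (F1), events built from them and from $A$ have the same probability under $\Pr$ and $\Pr_i$.

### A.2 Proof of Proposition 1

The case $j=0$ is trivial. Fix $(s^i,y)$, write $p(v)=\rho_i(v)$ for $v\in\{0,1\}^j$, and let $m=\sum_vp(v)v$. Let $m_g$ be the posterior mean of $A_{\le j}$ at the probe state with map $g$. By (5),

$$m_g-m=\frac{\sum_{v:g(v)=0}p(v)(v-m)}{1+\beta},\qquad \beta=\sum_{v:g(v)=0}p(v)\le1.$$

Choose $r$ with $\theta/64<2^{-r}\le\theta/32$. Then $r\le d$ for large $d$.

Suppose $p(v)\ge\theta$. Say that $g$ *isolates* $v$ if $g(v)=0$ and the other zeros of $g$ have total mass at most $\theta/16$. Pairwise independence and Markov's inequality show that this has probability at least $2^{-r}/2\ge\theta/128$. In that case,

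$$m+\frac2\theta(m_g-m)=m+\lambda(v-m)+\zeta,\qquad \lambda=\frac{2p(v)}{\theta(1+\beta)}\ge1,\quad\|\zeta\|_\infty\le\frac18.$$

A coordinate of $m+\lambda(v-m)$ is at least $1$ where $v$ is $1$, and at most $0$ where $v$ is $0$. Replacing $m$ and $m_g$ by estimates with sup-norm error at most $\theta/20$ changes the left side by at most $(1+4/\theta)\theta/20\le1/4$. Thresholding at $1/2$ then recovers $v$.

Draw $M=\lceil(128/\theta)\ln(2/(\theta\eta))\rceil$ independent maps $g$. Estimate $m$ and each $m_g$ using a circuit satisfying (1), and list the $M$ thresholded vectors. At most $1/\theta$ strings have mass at least $\theta$. Each of them is isolated by some map, except with total probability $\eta/2$.

Each triple $(i,j,r)$ has probability $1/(d(d+1)^3)$ in the expert's state distribution. Also, $\mu_{s,i}$ is at most twice the normalized law (5). Hence, under $\Pr_i$, the probability that one of the $M+1$ estimates has error above $\theta/20$ is at most

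$$(M+1)\cdot2d(d+1)^3\cdot400\,\epsilon/\theta^2.$$

This is at most $\eta/2$ for a suitable inverse polynomial $\epsilon$. Fix the maps by averaging. The resulting circuit has a polynomial size bound independent of $i,j$, and (F1) transfers its guarantee to $\Pr$. ∎

### A.3 Proof of Proposition 2

We first put Assumption 1 in quantitative form.

**Lemma 1.** *For every polynomial $S$ there is an inverse polynomial $\lambda$ such that, for all large $d$, no circuit of size at most $S$ hits a relation of density at most $\lambda$ with probability at least $1/S$.*

*Proof.* Otherwise there are $d_1<d_2<\cdots$ such that, at length $d_k$, a circuit of size at most $S(d_k)$ hits a relation of density at most $d_k^{-k}$ with probability at least $1/S(d_k)$. Use empty relations at all other lengths. The densities are negligible and the success probability is not, contradicting Assumption 1. ∎

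We will take $\theta'=\lambda\theta<\theta$, with $\lambda$ chosen at the end. If the event in the proposition occurs for some $e$, consider the first $i$ with $U_{e,i}(A_{\le e})\ge\theta$. Then $i>e$, and (F4) gives $U_{e,i}(A_{\le e})\le2\theta\le1$. There are at most $d^2$ pairs $e<i$. It therefore suffices to show that each event

$$E_{e,i}=\{\rho_e(A_{\le e})<\theta',\ \ \theta\le U_{e,i}(A_{\le e})\le1\}$$

has probability at most $\delta=\eta/d^2$. Suppose one has larger probability, and abbreviate $U=U_{e,i}$ and $Z=Z_{e,i}$.

**The other prefixes have bounded total weight.** By (F3), (F2) and pairwise independence of the values of $P_e$,

$$\mathbb E\big[Z-U(A_{\le e})\big]=\mathbb E_e\sum_{v\ne v'}U(v)U(v')=\mathbb E_e\sum_{v\ne v'}\rho_e(v)\rho_e(v')\le1.$$

So $Z-U(A_{\le e})\le3/\delta$, except with probability $\delta/3$. On $E_{e,i}$, this inequality implies

$$Z\le4/\delta\qquad\text{and}\qquad\rho_i(A_{\le e})\ge\theta\delta/4.$$

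**The denoiser finds the prefix.** Take $L_{i,e}$ from Proposition 1, with threshold $\theta\delta/4$ and failure probability $\delta/3$. Its size and its list length $M$ do not depend on $\lambda$. The following event, which depends only on $(s^i,Y)$, has probability at least $\delta/3$:

$$E'=\big\{Z\le4/\delta,\ \text{and some }v\in L_{i,e}(s^i,Y)\text{ has }U(v)>\rho_e(v)/\lambda\big\}.$$

Since $Z\le4/\delta$ on $E'$, fact (F3) gives $\Pr_e[E']\ge\delta^2/12$.

**This breaks the hash.** Under $\Pr_e$, the key $\kappa_e$ is independent of $Y$ and of all other components of the state, including $P_e$. By averaging, fix all of these and one position in the list. We obtain a circuit that maps $\kappa_e$ to a string $v$ satisfying $U(v)>\rho_e(v)/\lambda$ with probability at least $\delta^2/(12M)$.

By (F2), the fixed data define a relation on padded $e$-bit inputs:

$$\Gamma=\big\{(v,z):\ U(v)>\rho_e(v)/\lambda\ \text{ when }F_e(v)\text{ is set to }z\oplus P_e(v)\big\}.$$

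This relation does not depend on $\kappa_e$. Its density is at most $\lambda$ by (F2) and Markov's inequality. (If $\rho_e(v)=0$, then $U(v)=0$ and $v$ appears in no pair.) The circuit hits $\Gamma$ with probability at least $\delta^2/(12M)$.

Choose a polynomial $S$ that bounds both the circuit size and $12M/\delta^2$, for all $e,i$. Taking $\lambda$ from Lemma 1 gives a contradiction. ∎

### A.4 Proof of Proposition 3

**Part (a).** Put $i=w_k$ and $\delta=\eta/(4d)$. For each $e<i$, fact (F3) gives

$$\Pr[Z_{e,i}<\delta]=\mathbb E_e\big[Z_{e,i}\mathbf 1\{Z_{e,i}<\delta\}\big]\le\delta.$$

Also $Z_{i,i}=1$. Hence $Z_{e,i}\ge\delta$ for all $e\le i$, except with probability $\eta/4$. If in addition $\rho_i(A_{\le i})\ge\theta$, then

$$U_{e,i}(A_{\le e})=Z_{e,i}\,\rho_i(A_{\le e})\ge\delta\theta\qquad\text{for all }e\le i.$$

Apply Proposition 2 with parameters $(\delta\theta,\eta/4)$ to obtain $\theta'$. Outside an event of probability $\eta/2$, the inequality $\rho_i(A_{\le i})\ge\theta$ implies

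$$\rho_e(A_{\le e})\ge\theta'\qquad\text{for all }e\le i. \tag{6}$$

For a block with positions $e+1,\dots,e+n$, define

$$q_e=\frac{\sum_{a\succeq A_{\le e+n}}Q(Y\mid a)}{\sum_{a\succeq A_{\le e}}Q(Y\mid a)}.$$

Call the block *marked* if $q_e\ge\theta'$. Since $\mu_{s,e}$ is uniform after position $e$,

$$\rho_e(A_{\le e+n})=\rho_e(A_{\le e})\,q_e. \tag{7}$$

For a free block we have $\rho_{e+n}=\rho_e$. So (6) and (7) imply that every free block of window $k$ is marked.

The marks depend only on $(A,Y)$, which is independent of $b$ by (F1). The marked blocks of window $k$ therefore coincide with its free blocks with probability at most $\binom\Delta c^{-1}\le\eta/4$. Outside this event, (6) implies that some forced block of the window is marked. For that block, (6) and (7) give $\rho_e(A_{\le e+n})\ge\theta'^2$.

Choose the lists from Proposition 1 with threshold $\theta'^2$ and failure probability $\delta$. The lists for all blocks of the window are correct except with probability $\eta/4$. The list for the marked forced block then contains $A_{\le e+n}$, which satisfies (3), so the gate opens. The exceptional probabilities sum to at most $\eta$.

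**Part (b).** Consider a forced block of window $k$ that begins after position $e$. Since $e\ge w_{k-1}$, the polynomial $P_e$ belongs to neither $s^{w_{k-1}}$ nor $s^e$. Condition on all other components of the state. The list is then fixed, and each listed string satisfies the block's $n$ equations with probability $2^{-n}$ over $P_e$. If the lists have length $M$, the gate opens with probability at most $\Delta M2^{-n}$, which is negligible by (2). ∎

### A.5 Proof of Proposition 4

We use the following inequality of Bellare and Rompel [23]. If $D\ge4$ is even and $X$ is a sum of $D$-wise independent variables in $[0,1]$, then

$$\Pr[|X-\mathbb EX|\ge x]\le8\left(\frac{D\,\mathbb EX+D^2}{x^2}\right)^{D/2}.$$

Add the constant function $1$ to $\Psi$. Write $U=U_{e,d}$ and $Z=Z_{e,d}$. Define $N_v(\psi)\in[0,U(v)]$ by inserting the factor $\psi(a,Y)$ into the numerator of $U(v)$, and put $N(\psi)=\sum_vN_v(\psi)$. Write $\rho\psi$ for the mean of $\psi(\cdot,Y)$ under $\rho$.

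Then $Z=N(1)$ and $\rho_d\psi=N(\psi)/Z$, so

$$Z\,|\rho_d\psi-\rho_e\psi|\le|N(\psi)-\rho_e\psi|+|N(1)-1|.$$

By (F3),

$$\mathbb E\big[\mathbf 1_G\|\rho_d-\rho_e\|_\Psi\big]\le2\,\mathbb E_e\Big[\mathbf 1_G\max_\psi|N(\psi)-\rho_e\psi|\Big]. \tag{8}$$

Under $\Pr_e$, condition on $Y$ and on the whole state except $P_e$, and write $\mathbb E'$ for the remaining expectation. This conditioning determines $G$. As in Appendix A.1, both $N_v(\psi)$ and $U(v)$ are functions of $P_e(v)$, and $\mathbb E'N(\psi)=\rho_e\psi$.

Split $N=N^{\rm small}+N^{\rm large}$, where the first sum contains the terms with $U(v)\le\theta$.

**Large terms.** We have

$$\mathbb E'\max_\psi\big|N^{\rm large}(\psi)-\mathbb E'N^{\rm large}(\psi)\big|\le2\,\mathbb E'\sum_vU(v)\mathbf 1\{U(v)>\theta\}.$$

After multiplying by $\mathbf 1_G$ and averaging, (F3) turns the right side into $2\Pr[G,\ U(A_{\le e})>\theta]$.

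**Small terms.** For each $\psi$, the variables $N_v(\psi)\mathbf 1\{U(v)\le\theta\}$ are $D$-wise independent, lie in $[0,\theta]$, and have total mean at most $1$. Rescale by $\theta$ and take a union bound. Since $D\theta\le1$ and $8(2^B+1)\le2^D$, the conditional probability that

$$\max_\psi\big|N^{\rm small}(\psi)-\mathbb E'N^{\rm small}(\psi)\big|\ge x$$

is at most $(8D\theta/x^2)^{D/2}$. Integrating this tail bounds the expected maximum by $\frac D{D-1}\sqrt{8D\theta}\le4\sqrt{D\theta}$.

Substituting both bounds into (8) proves the proposition. ∎

### A.6 Proof of Theorem 1

**Accuracy.** Let $\delta$ be an inverse polynomial, to be chosen below, and put $\theta=\delta^2/D$. Obtain $\theta'$ from Proposition 2 with parameters $(\theta,\delta)$. Build the gates from Proposition 3 with parameters $(\theta',\delta)$. Algorithm 1 is then a polynomial-size circuit.

For $k\le R$, the event $\{\tau=w_k\}$ is determined by $(s^{w_k},Y)$ and implies that gate $k$ is closed. Propositions 2 and 3(a) give

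$$\Pr\big[\tau=w_k,\ U_{w_k,d}(A_{\le w_k})>\theta\big]\le2\delta.$$

Apply Proposition 4 and sum over $k$. For every family with $|\Psi|\le2^B$,

$$\mathbb E\,\|\rho_d-\rho_\tau\|_\Psi\le16d\delta. \tag{9}$$

Let $r_e(s^e,Y)\ge0$ be the conditional excess risk of $f$ at the probe state $s^e$. By (F1) and the probabilities of the probe classes,

$$\mathbb E\,r_\tau\le\sum_{e=0}^d\mathbb E\,r_e\le d(d+1)^3\,\mathcal E(f).$$

We now bound the conditional excess risk of $\tilde f$ at an ordinary state.

- For a general loss, take $\Psi=\{\ell(u,\cdot,\cdot):u\in\{0,1\}^B\}$. The conditional excess risk is at most $r_\tau+2\|\rho_d-\rho_\tau\|_\Psi$.
- For least squares, take $\Psi$ to be the features, of which there are at most $2^B$ for large $d$. Since $\|\cdot\|_\Psi\le1$, the conditional excess risk is at most $2r_\tau+2|\Psi|\,\|\rho_d-\rho_\tau\|_\Psi$.

On probe states $\tilde f=f$, which contributes at most $\mathcal E(f)$. Take $\delta=\eta/(32d)$ in the first case and $\delta=\eta/(32d|\Psi|)$ in the second. Claim 1 follows from (9).

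**Rounds.** Condition on the state being ordinary, and fix the solver's coins. Give the solver the whole edited state $s^\tau$ in response to each input. It can compute the network's answer from this.

Compare the true execution with a censored one, whose answers in round $k$ are $s^{\min(\tau,w_k)}$. These answers are determined by the inputs and $s^{w_k}$. By induction, the censored inputs in round $k$ are determined by $s^{w_{k-1}}$.

The two executions agree unless, for some $k$, a censored input in round $k$ opens gate $k$. There are polynomially many inputs, so Proposition 3(b) makes this event negligible.

The censored output after $R$ rounds is determined by $s^{w_R}$. Since $w_R\le d/2$ and $c\le\Delta/2$, at least $d/4$ forced positions follow $w_R$. Over the choice of $P_{w_R}$, any fixed action satisfies their equations with probability at most $2^{-d/4}$.

A Hamming ball of radius $d/100$ has at most $2^{d/8}$ elements, by the binary entropy bound. The censored execution therefore succeeds with probability at most $2^{-d/8}$. Adding the negligible disagreement probability and the probability $1/d$ of a probe state proves claim 2.

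**Parameters.** For the first statement, take

$$n=c=\lceil\log^{4/3}d\rceil,\qquad\Delta=2c,\qquad K=\lfloor d/(2cn)\rfloor.$$

Since $\binom{2c}c\ge2^c$, condition (2) holds, and $R\ge d/\log^3d$ for large $d$.

For the entropy statement, take

$$c=\lceil(\log\log d)^{1/3}\rceil,\quad n=c\lceil\log d\rceil,\quad K=\Big\lfloor\frac{H-1}{cn}\Big\rfloor,\quad\Delta=\Big\lfloor\frac d{Kn}\Big\rfloor.$$

Then $\Delta/c\ge d^{1-\gamma}/2$, so $\binom\Delta c\ge(\Delta/c)^c$ is superpolynomial and (2) holds. The entropy is at most $Kcn+1\le H$, and $R\ge H/(\log d\log\log d)$ for large $d$. ∎

### A.7 Proof of Theorem 2

**Small networks exist.** Averaging polynomially many sampled completions approximates the denoiser to any inverse-polynomial accuracy. Fixing the coins by averaging shows that the noise process is tractable.

Let $p(v)$ be the expert's conditional probability of the prefix $v$ given $(s,Y)$, and put $M=d^{10}$. The conditional risk is $\|u-p\|_2^2/(2d)$ plus a term independent of $u$. Independent exact completions give

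$$\mathbb E\|u-p\|_2^2=\frac1M\sum_vp(v)(1-p(v))\le\frac dM. \tag{10}$$

Using the efficient sampler and fixing its coins gives a polynomial-size network with excess risk at most $1/(2M)+M2^{-d}\le d^{-10}$.

**Accuracy.** Let $f$ have excess risk at most $d^{-10}$. By (10), the best head value at each input has $\|u-p\|_2^2\le d/M$. Hence $f$ satisfies $\mathbb E\|u-p\|_2^2\le3d^{-9}$.

Let $\xi$ be the maximum of $\|u-p\|_2$ over the $d$ inputs $A_{\le j}$, $0\le j<d$. Then $\mathbb E\xi^2\le3d^{-8}$, so $\mathbb E\xi\le2d^{-4}$.

Algorithm 2 can be run one bit at a time. At a prefix $v$ it appends $1$ with probability $u(v1)/u(v)$, where $u$ comes from the latest evaluation and $u(v)\ge1/(2d)$. The positions of the evaluations are determined by the state and the bits already drawn. Along the expert's action,

$$\left|\frac{u(v1)}{u(v)}-\frac{p(v1)}{p(v)}\right|\le\frac{|u(v1)-p(v1)|+|u(v)-p(v)|}{u(v)}\le4d\xi.$$

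Couple the solver and the expert bit by bit. They disagree with probability at most $4d^2\,\mathbb E\xi\le8/d^2$.

**Number of evaluations.** Suppose they agree and $\xi\le1/(2d)$. Every evaluation except the last then produces an extension whose true conditional probability is below $1/d$. The number $N$ of evaluations satisfies

$$N\le1+\frac{\log(1/\pi_E(A\mid s))}{\log d}.$$

The remaining event has probability at most $8d^{-2}+4d^{-3}\le12d^{-2}$, and $N\le d$ always. Taking expectations gives $\mathbb EN\le1+H/\log d+12/d$. ∎
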